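# Optimal Rates for Mixtures of Exponential Family Regressions with Bounded Coefficients: A Gap between the Normal and the Poisson

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of regressions, each observation has its own coefficient vector, drawn from an unknown distribution. This paper determines how the best rate of convergence depends on the response family. We assume a canonical link with known dispersion, coefficients in a known compact subset of $\mathbb R^d$ with nonempty interior, and covariates with a density bounded below on the unit cube (thus no intercept).

For every natural exponential family with sufficient exponential moments, we bound the minimax squared Hellinger risk from both sides through the nearest complex zero of a truncated Laplace transform. The bounds match under a monotonicity condition. The risk is of order $m_n^d/n$, where $m_n$ is $\log n$ for logistic, $\log n/\log\log\log n$ for Poisson, and $\log n/\log\log n$ for normal regressions. These three models are extremal: no family is slower than the logistic, and only the normal is faster than the Poisson.

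If the coefficients lie in an open half-space with the origin on its boundary, the optimal Wasserstein rate for the mixing distribution in the three models is $1/m_n$, so their order is reversed. All upper bounds are attained by the posterior under a specially constructed prior that does not depend on $n$.

## 1 Introduction

A population in which individuals respond differently to the same covariates is naturally described by a mixture of regressions. Such models appear as switching regressions, random coefficient models and mixed logits. Binary, count and continuous responses lead to mixtures of logistic, Poisson and normal regressions.

Posterior consistency was obtained by Viele and Tong [16] for normal regressions and by Ge and Jiang [5] for logistic regressions. Choi [2] treated all three models. That work gives a Hellinger rate of $n^{-1/6}$, up to logarithms, in the logistic and normal cases. It leaves open the Poisson rate and the extension to other families, such as the gamma.

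Faster rates are now known for compactly supported mixing distributions. Jiang and Guntuboyina [8] bound the squared Hellinger error of maximum likelihood by $(\log n)^{d+1}/n$ for normal regressions. Li, Zhang and Bing [10] obtain the same bound for the squared error of the response probability in logistic regressions. Without covariates, Zhang [19] gives $(\log n)^2/n$ for general exponential families. For univariate normal mixtures, Chen and Wu [1] attain the lower bound $\log n/(n\log\log n)$ of [13].

These results leave open how the optimal rate depends on the response family. We answer this for canonical links, bounded coefficients and covariates with a density bounded below, as specified in Assumption (i) and Section 3.1. Theorem 3.1 covers all such families, and its main consequences are below. Here $\log_k$ is the $k$-fold iterated logarithm, and the last column assumes that the coefficients lie in a half-space $\{v^\top\beta>0\}$.

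| Response family | Squared Hellinger risk | Wasserstein risk |
|---|---|---|
| Normal | $\asymp(\log n/\log_2n)^d/n$ | $\asymp\log_2n/\log n$ |
| Poisson | $\asymp(\log n/\log_3n)^d/n$ | $\asymp\log_3n/\log n$ |
| Logistic | $\asymp(\log n)^d/n$ | $\asymp1/\log n$ |
| Any non-normal family | between Poisson and logistic | between Poisson and logistic |

Infinitely many rates occur between the Poisson and the logistic, and none occurs between the normal and the Poisson. The gap is a statistical counterpart of the Marcinkiewicz–Ostrovskii theorem on zero-free characteristic functions. Covariates are essential to it, since without them normal and Poisson mixtures have the same Wasserstein rate [18, 11].

Section 2 describes the model and proves a general theorem on posterior convergence and its optimality. Section 3 evaluates its bounds for an arbitrary exponential family, which is the main step, and then treats the individual regressions. Section 4 discusses what remains open.

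## 2 Bayesian Mixtures of Regressions

Let $Z_i=(X_i,Y_i)$ be i.i.d., with $X_i\sim Q$ on $[0,1]^d$. Given $X_i=x$, the response has density $H(y\mid x^\top\beta_i)$ with respect to a measure $\nu$, where $H>0$. The coefficient $\beta_i$ is independent of $X_i$ and has an unknown distribution $F_0$.

### 2.1 Notations

Let $\mathcal P$ be the set of probability measures on a compact set $\mathcal B\subset\mathbb R^d$, and let $a=\max\{|x^\top\beta|:x\in[0,1]^d,\ \beta\in\mathcal B\}$. For a signed measure $\xi$ on $\mathcal B$, with total variation $\|\xi\|$, write
$$f_\xi(y\mid x)=\int H(y\mid x^\top\beta)\,d\xi(\beta),\qquad \mu_\alpha(\xi)=\int\beta^\alpha\,d\xi(\beta).$$
The norm $\|\cdot\|_1$ is that of $L^1(\nu)$ or $L^1(Q\times\nu)$. Put $d_H^2(F,G)=\iint(\sqrt{f_F}-\sqrt{f_G})^2\,d\nu\,dQ$, and let $W_1$ be the Wasserstein distance. The minimax risks based on $Z^n=(Z_1,\dots,Z_n)$ are
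$$\mathcal R_n=\inf_{\hat F}\sup_{F_0\in\mathcal P}E_0\,d_H^2(\hat F,F_0),\qquad \mathcal W_n=\inf_{\hat F}\sup_{F_0\in\mathcal P}E_0\,W_1(\hat F,F_0).$$

Call $\mathcal B$ *one-sided* if $v^\top\beta>0$ on $\mathcal B$ for some $v$, as when one coefficient has a known strict sign. Some restriction is needed to recover $F_0$: in logistic regression, all distributions symmetric about the origin give the same $f_F$.

The letters $c,C$ denote positive constants that depend only on $H,Q,\mathcal B$ and may change from line to line. For each cube $I$ there is $C_I\ge1$ such that every polynomial $p=\sum p_\alpha x^\alpha$ of degree at most $\ell$, where $\ell\ge1$, satisfies
$$\sum_\alpha|p_\alpha|\le C_I^{\ell}\int_I|p|.\tag{1}$$
To see this, expand $p$ in orthonormal Legendre products. Their number, supremum norms and coefficient sums grow at most exponentially in $\ell$.

### 2.2 Preliminaries: A theorem for optimal posterior convergence

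Rates for smooth mixtures are commonly derived by matching moments [7], and lower bounds by Assouad's lemma [9]. Removing all logarithmic losses requires local entropy and ratios of prior masses, as in [6]. We combine these methods under the following assumptions.

**Assumption (i)** $F_0\in\mathcal P$, the set $\mathcal B$ has nonempty interior, and $Q$ has a density bounded away from zero on $[0,1]^d$.

**Assumption (ii)** The map $u\mapsto H(\cdot\mid u)$ extends holomorphically, with values in $L^1(\nu)$, to a complex neighborhood of $[-a,a]$.

**Assumption (iii)** For some $\lambda\in(0,1/2]$,
$$\sup_{|u|,|v|\le a}\int H(y\mid u)^{1+2\lambda}H(y\mid v)^{-2\lambda}\,d\nu(y)<\infty.$$

Note the following consequences.

1. Let $M(t)$ be the least $k\ge1$ such that, uniformly on $[-a,a]$, the kernel $H(\cdot\mid u)$ is within $e^{-t}$ of an $L^1(\nu)$-valued polynomial in $u$ of degree at most $k$. By (ii) and Bernstein's bound for Chebyshev expansions, $M(t)\le Ct$ for $t\ge1$. If $F,G\in\mathcal P$ have equal moments up to degree $M(t)$, then
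$$\|f_F-f_G\|_1\le2e^{-t}.\tag{2}$$

2. Near zero, $H(y\mid u)=\sum_j\phi_j(y)u^j$ with $\|\phi_j\|_1\le C_0^j$. The coefficient $\phi_j$ carries the moments of $F$ of degree $j$. Let $S(t)$ be the largest integer $s\le t$ such that, for every $k\le s$, at least $k/16$ of the indices $j\in\{1,\dots,k\}$ have $\|\phi_j\|_1\ge e^{-t}$. Both $M$ and $S$ are nondecreasing.

3. By (iii) and joint convexity, $E_0(f_{F_0}/f_G)^{2\lambda}\le C$ on $\mathcal P\times\mathcal P$. The divergence $\Delta(F_0,G)=E_0(f_{F_0}/f_G)^\lambda-1$ is convex in $G$. It satisfies $\Delta\ge\lambda d_H^2$, because $w^{-\lambda}-1\ge2\lambda(1-\sqrt w)$.

**Theorem 2.1** *Suppose that Assumptions (i)–(iii) hold. There are constants $c,C$ such that the following hold for all large $n$.*

*(a) There is a prior $\Pi$ on finitely supported members of $\mathcal P$, not depending on $n$, with the following properties. Put $\varepsilon_n^2=\{M(C\log n)^d+\log\log n\}/n$. For every $F_0\in\mathcal P$,*
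$$E_0\int d_H^2(F,F_0)\,d\Pi(F\mid Z^n)\le C\varepsilon_n^2,$$
*and $\Pi\{d_H(F,F_0)>C\varepsilon_n\mid Z^n\}\to0$ almost surely.*

*(b) $\mathcal R_n\ge c\,S(c\log n)^d/n$ and $\mathcal W_n\ge c/M(2\log n)$.*

*(c) If $\mathcal B$ is one-sided, then all $F,G\in\mathcal P$ with $d_H(F,G)\le n^{-1/4}$ satisfy $W_1(F,G)\le C/S(c\log n)$.*

We need two lemmas. The first adapts the local covers and ratio covers of Compton et al. [3] to moment vectors. Put $r_k=2^{2-k}$ for $k\ge1$.

**Lemma 2.1** *For each $F\in\mathcal P$ and $k\ge1$ there is a set $\mathcal N_k(F)\subset\mathcal P$ of at most $N_k=\exp\{CM(Ck)^d\}$ finitely supported distributions with this property: whenever $d_H(F,F_0)\le r_k$, some $G\in\mathcal N_k(F)$ has $\Delta(F_0,G)\le\lambda r_k^2/64$.*

**Proof** Fix $t\ge1$ and $\tau\in(0,1/2)$. Let $\mathcal K$ be the set of moment vectors, up to degree $M(t)$, of the ball $\{F':d_H(F,F')\le r_k\}$. It is bounded and convex, and its affine hull has dimension $D\le(2M(t))^d$.

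By Fubini's theorem, the average over $v\in\mathcal K$ of $\operatorname{vol}(\mathcal K\cap(2v-\mathcal K))$ is $2^{-D}\operatorname{vol}\mathcal K$. After moving the origin to a suitable point of $\mathcal K$, the set $\mathcal S=\mathcal K\cap(-\mathcal K)$ therefore has at least this volume. Choose a maximal family of $v_i\in\mathcal K$ for which the sets $(1-\tau)v_i+(\tau/2)\mathcal S$ are disjoint. These sets lie in $\mathcal K$, so there are at most $(4/\tau)^D$ of them. By Carathéodory's theorem, $(1-\tau)v_i\in\mathcal K$ is the moment vector of a finitely supported $G_i$.

Let $F_0$ be in the ball, with moment vector $v_0$. By maximality, $(1-\tau)v_i\in(1-\tau)v_0+\tau\mathcal S$ for some $i$. Thus $G_i$ has the same moment vector as $\bar F=(1-\tau)F_0+\tau F'$, for some $F'$ with $d_H(F_0,F')\le2r_k$.

Write $f_0,\bar f,g$ for the densities of $F_0,\bar F,G_i$. We have $\bar f\ge f_0/2$, and $w^{-\lambda}-1+\lambda(w-1)\le C(\sqrt w-1)^2$ for $w\ge1/2$. By convexity of $d_H^2$,
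$$\Delta(F_0,\bar F)\le Cd_H^2(F_0,\bar F)\le4C\tau r_k^2.$$
By the Cauchy–Schwarz and Jensen inequalities and (2),
$$\Delta(F_0,G_i)-\Delta(F_0,\bar F)\le E_0\Big[\Big(\frac{f_0}{g}\Big)^\lambda\Big(\frac{|g-\bar f|}{\bar f}\Big)^\lambda\Big]\le C\|g-\bar f\|_1^\lambda\le Ce^{-\lambda t}.$$
Take $\tau$ small and $t$ a large multiple of $k$. ∎

**Lemma 2.2** *There is $C_1\ge1$ such that every signed measure $\xi$ on $\mathcal B$ satisfies, for $1\le|\alpha|=j\le\ell$,*
$$\|\phi_j\|_1\,|\mu_\alpha(\xi)|\le C_1^\ell\|f_\xi\|_1+C_1^j2^{-\ell}\|\xi\|.$$

**Proof** Let $I=[0,1]^d$, and fix a small $\sigma\in(0,1)$ with $C_IC_0a\sigma\le1/2$. For $x\in I$,
$$f_\xi(y\mid\sigma x)=\sum_i\sigma^i\phi_i(y)\int(x^\top\beta)^i\,d\xi.$$
The coefficient of $x^\alpha$ is $\sigma^j\binom j\alpha\phi_j(y)\mu_\alpha(\xi)$. The terms with $i>\ell$ have total $L^1(\nu)$ norm at most $(2C_I)^{-\ell}\|\xi\|$. Apply (1) to the remaining polynomial for each $y$, and integrate over $y$. The result follows because $\iint|f_\xi(y\mid\sigma x)|\,dx\,d\nu\le C\|f_\xi\|_1$ by (i). ∎

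**Proof of Theorem 2.1** (a) Put $w_k=1/\{k(k+1)\}$. Start a Markov chain at a point mass in $\mathcal P$. From $F$, it chooses $k$ with probability $w_k$ and moves to a uniformly chosen member of $\mathcal N_k(F)$. Stop it after $j\ge0$ steps with probability $2^{-j-1}$, and let $\Pi$ be the law of the final state. This geometric series is modeled on Rubio de Francia's construction of weights [14]. The prior has countable support and satisfies $\Pi\ge\frac12\Pi\Gamma$, where $\Gamma$ is the transition kernel.

Let $B_k=\{d_H(\cdot,F_0)\le r_k\}$, $A_k=B_k\setminus B_{k+1}$ and $U_k=\{\Delta(F_0,\cdot)\le\lambda r_k^2/64\}$. Lemma 2.1 gives
$$\Pi(U_k)\ge\frac{w_k}{2N_k}\Pi(B_k).\tag{3}$$
These masses are positive by induction, since $\Pi(B_1)=1$ and $U_k\subset B_{k+1}$.

We use the martingale method of [17]. Put $I_n(E)=\int_E\prod_{i\le n}(f_F/f_{F_0})(Z_i)\,d\Pi(F)$. If $\Pi(E)>0$, then $I_{n+1}(E)/I_n(E)=(f_{\bar F}/f_{F_0})(Z_{n+1})$, where $\bar F$ is the posterior mean of $F$ conditional on $E$.

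Using $\mathcal N_k(F_0)$, partition $A_k$ into at most $N_k$ cells $E$, each inside a ball of radius $r_k/8$. These balls are convex and lie at distance at least $r_k/4$ from $F_0$. The set $U_k$ is also convex. Consequently
$$e^{nr_k^2/32}\sum_E I_n(E)^{1/2}\qquad\text{and}\qquad e^{-n\lambda r_k^2/64}I_n(U_k)^{-\lambda}$$
are nonnegative supermartingales. The first starts at a value of at most $\{N_k\Pi(B_k)\}^{1/2}$.

Fix $s>0$ and put $s_k=s+\log(2/w_k)$. By the maximal inequality, with probability at least $1-e^{-s}$, for every $k$ both processes stay below $e^{s_k}$ times their initial values. On this event, (3) gives
$$\Pi(A_k\mid Z^n)\le\frac{2N_k^2}{w_k}\exp\{(2+1/\lambda)s_k-nr_k^2/32\}\qquad\text{for all }n,k.$$
Only $k\le C\log n$ have $r_k>n^{-1/2}$. Summing over the $k$ with $r_k>\varepsilon$, we find on the same event that, for all $n\ge3$,
$$\Pi\{d_H(F,F_0)>\varepsilon\mid Z^n\}\le2e^{-n\varepsilon^2/64}\quad\text{whenever }n\varepsilon^2\ge C(n\varepsilon_n^2+s).$$
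Integrating over $\varepsilon$ and then over $s$ gives the risk bound. Since $n\varepsilon_n^2\to\infty$ and $s$ is arbitrary, almost sure convergence also follows.

(b) For $t\ge1$ let $s=S(t)$, which we may assume is positive. Put $J=\{1\le j\le s:\|\phi_j\|_1\ge e^{-t}\}$. Let $U$ be uniform on a cube $I\subset\mathcal B$. Let $\mathcal V$ be the space of polynomials $g$ of degree at most $s$ with $\mu_\alpha(gU)=0$ whenever $|\alpha|\in\{0,\dots,s\}\setminus J$. Its dimension is
$$D=\#\{\alpha:|\alpha|\in J\}\ge|J|^d/d!\ge cs^d.$$

Since $\int g^2dU=\sum g_\alpha\mu_\alpha(gU)$, inequality (1) gives $\sup_I|g|\le C^s\max_{|\alpha|\in J}|\mu_\alpha(gU)|$. Apply Lemma 2.2 with $\ell$ a large multiple of $t$, and absorb its last term on the left. This yields
$$\sup_I|g|\le e^{C_2t}\|f_{gU}\|_1\le e^{C_2t}\|g\|_*,\qquad \|g\|_*^2=\iint\frac{f_{gU}^2}{f_U}\,d\nu\,dQ,$$
with $C_2$ independent of $t$. Take $t=(\log n)/(4C_2)$.

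Let $g_1,\dots,g_D$ be an orthonormal basis for $\|\cdot\|_*$, and put $g_\omega=(4n)^{-1/2}\sum\omega_ig_i$ for $\omega\in\{0,1\}^D$. For large $n$ we have $\sup_I|g_\omega|\le1/2$. Hence $F_\omega=(1+g_\omega)U\in\mathcal P$ and $f_U/2\le f_{F_\omega}\le3f_U/2$. It follows that
$$\frac{|\omega-\omega'|_1}{24n}\le d_H^2(F_\omega,F_{\omega'})\le\frac{|\omega-\omega'|_1}{8n}.$$
Assouad's lemma [15, Theorem 2.12] gives $\mathcal R_n\ge cD/n$.

For the second bound, take a segment $\{\beta^0+v\cos\theta\}\subset\mathcal B$ and put $N=M(2\log n)+1$. Define $F$ and $G$ by taking $\theta$ uniform on the even and on the odd multiples of $\pi/N$, modulo $2\pi$. Their moments agree up to degree $N-1$. By (2), the two laws of $Z^n$ are within $1/n$ in total variation. A fixed fraction of the mass of $G$ has $|\sin\theta|\ge1/2$, and so lies at distance at least $c/N$ from the support of $F$. Thus $W_1(F,G)\ge c/N$, and the two-point bound applies.

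(c) Put $\xi=F-G$, so that $\|f_\xi\|_1\le2n^{-1/4}$. Let $t=c\log n$, and define $s$ and $J$ as in (b). Given any constant $K$, apply Lemma 2.2 with $\ell$ a large multiple of $t$ and then take $c$ small. We get $|\mu_\alpha(\xi)|\le e^{-Kt}$ whenever $|\alpha|\in J$.

We recover the missing degrees with a Blaschke product, as in the classical proof of Müntz's theorem. Since $\mathcal B$ is one-sided, there are a cube $I'$ and $u_0\in(0,1)$ such that $u_0\le x^\top\beta\le1$ on $I'\times\mathcal B$. Let $k=\lfloor\theta s\rfloor$ for a small constant $\theta$. The assertion is trivial if $k=0$. For $x\in I'$ and $J'=J\cap(k,s]$, put
$$\Phi(z)=\int(x^\top\beta)^z\,d\xi,\qquad \Lambda(z)=\prod_{j\in J'}\frac{j-z}{j+z+2k}.$$

On the half-plane $\operatorname{Re}z\ge-k$ we have $|\Phi|\le2u_0^{-k}$, and on its boundary $|\Lambda|=1$. If $p$ and $q$ members of $J'$ lie to the left and right of $j\in J'$, then
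$$\frac1{|\Lambda'(j)|}\le4s\,\frac{(4s)^p}{p!}\,\frac{(4s)^q}{q!}\le4se^{8s}.$$
Also $|\Phi(j)|\le C^se^{-Kt}$. Hence $\sum_{J'}|\Phi(j)/\Lambda'(j)|\le1$ for a large $K$ that does not depend on $\theta$.

Subtract from $\Phi/\Lambda$ its principal parts at $J'$, and apply the maximum principle for bounded functions on the half-plane. For $0\le i\le k$ this gives
$$|\Phi(i)|\le(2u_0^{-k}+2)|\Lambda(i)|\le4u_0^{-k}\exp\Big(-\frac{2k}3\sum_{j\in J'}\frac1j\Big).$$
By the definition of $S$,
$$\sum_{j\in J'}\frac1j\ge\sum_{l=k+1}^s\frac{l/16-k}{l(l+1)}\ge\frac1{16}\log\frac1{3\theta}-1.$$
Thus $|\Phi(i)|\le4\eta^k$, where $\eta\to0$ as $\theta\to0$. Each $\Phi(i)$ is a polynomial in $x$, so (1) on $I'$ gives $|\mu_\alpha(\xi)|\le(C\eta)^k$ for all $|\alpha|\le k$.

By Jackson's theorem, a 1-Lipschitz function vanishing at the origin is within $C/k$ of a polynomial of degree $k$ on a cube containing $\mathcal B$. By (1), the coefficient sum of that polynomial is at most $C^k$. Hence $W_1(F,G)\le C/k+(C\eta)^k$. A small fixed $\theta$ completes the proof. ∎

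## 3 Optimal Convergence of the Posterior

We now evaluate $M$ and $S$, first for an arbitrary exponential family and then for particular regressions.

### 3.1 Mixture of exponential family regressions

Let $\nu$ be a nondegenerate probability measure on $\mathbb R$ whose Laplace transform $L(z)=\int e^{zy}d\nu(y)$ is finite on $[-a',a']$ for some $a'>a$. The canonical link model is
$$H(y\mid u)=e^{uy}/L(u).\tag{4}$$
Assumption (ii) holds because $L$ has no zeros near $[-a,a]$. Assumption (iii) holds when $a(1+4\lambda)\le a'$. Translating $y$ does not change the model, so we suppose that $\nu$ charges both $(-\infty,0]$ and $[0,\infty)$.

For $Y\sim\nu$, let $T(t)$ be the least $T\ge0$ with $P(|Y|>T)\le e^{-t}$. Let $Y_t$ be $Y$ clipped to $[-T(t),T(t)]$, and put $L_t(z)=Ee^{zY_t}$. Define
$$\rho(t)=\inf\{|z|:z\in\mathbb C,\ L_t(z)=0\},\qquad m(t)=\sup_{1\le s\le t}\frac{s}{\log(e+\rho(s))}.$$

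**Theorem 3.1** *Consider model (4) under Assumption (i). For all large $n$,*
$$\frac{c\,m(c\log n)^d}{n}\le\mathcal R_n\le\frac{C\,m(C\log n)^d}{n}.$$
*If $\mathcal B$ is one-sided, then also*
$$\frac{c}{m(C\log n)}\le\mathcal W_n\le\frac{C}{m(c\log n)}.$$
*The posterior of Theorem 2.1 contracts almost surely at the rates in the upper bounds, and its mean attains those bounds.*

*If $\log(e+\rho(t))$ has the order of a nondecreasing function as $t\to\infty$, then $\mathcal R_n\asymp m(\log n)^d/n$ and, for one-sided $\mathcal B$, $\mathcal W_n\asymp1/m(\log n)$.*

In the proof, $t$ is large and we write $T,\rho$ for $T(t),\rho(t)$. Then $T\ge c$. Hölder's inequality gives $\kappa\in(0,1)$ such that
$$\int_{|y|>T}e^{a|y|}d\nu\le e^{-\kappa t},\qquad |L(z)-L_t(z)|\le2e^{-\kappa t}\quad(|z|\le a).\tag{5}$$

We also have $P(|Y|\ge T)\ge e^{-t}$. Take $(A_-,A_+)$ to be either $((-\infty,0],[T,\infty))$ or $((-\infty,-T],[0,\infty))$, according to which tail is heavier. Then
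$$\nu(A_-),\ \nu(A_+)\ge e^{-t}/2.\tag{6}$$

**Lemma 3.1** *We have $\log2\le T\rho\le Ct$, and*
$$|\log L_t(z)|\le\frac{2T\rho|z|}{\rho-|z|}\qquad(|z|<\rho).\tag{7}$$

**Proof** Since $Y_t$ is bounded and nondegenerate, Hadamard's theorem shows that $\rho<\infty$. The bound $|L_t(z)-1|\le e^{T|z|}-1$ gives $T\rho\ge\log2$. Inequality (7) is the Borel–Carathéodory inequality, since $\log|L_t|\le T\rho$ on the disc.

The function $b(z)=\log L_t(z)+\log L_t(-z)$ has a double zero at the origin and modulus at most $4T\rho$ on $|z|\le\rho/2$. Schwarz's lemma gives $b(\rho/32)\le T\rho/64$. With an independent copy $Y_t'$, (6) gives $e^{b(r)}=Ee^{r(Y_t-Y_t')}\ge e^{rT-2t}/4$ for $0<r<\rho$. Taking $r=\rho/32$ yields $T\rho/64\le2t+\log4$. ∎

**Lemma 3.2** *For large $t$, $M(\kappa t/2)\le Ct/\log(e+\rho)$.*

**Proof** If $\rho$ is below a fixed constant, use $M(t)\le Ct$. Otherwise we may assume $2a/\rho\le\min\{1/2,(e+\rho)^{-1/2}\}$.

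Put $H_t(y\mid z)=1\{|y|\le T\}e^{zy}/L_t(z)$. By (5), it is within $Ce^{-\kappa t}$ of $H$ in $L^1(\nu)$, uniformly on $[-a,a]$. By Lemma 3.1, its norm on $|z|\le\rho/2$ is at most $e^{3T\rho}\le e^{Ct}$. Its Taylor polynomial of degree $k$ therefore has error at most $e^{Ct}(e+\rho)^{-k/2}$ on $[-a,a]$. Take $k$ to be a large multiple of $t/\log(e+\rho)$. ∎

The lower bound on $S$ is harder. Many coefficients $\phi_j$ may vanish on the support of $\nu$, as all those of positive even degree do in logistic regression. From $e^{zy}/L(z)=\sum_j\phi_j(y)z^j$ we see that they are polynomials with
$$\phi_0=1,\qquad\phi_j'=\phi_{j-1}.$$
If most of them were small at two points, Rolle's theorem would produce many zeros in between. The next lemma makes this quantitative. It is related to Pólya's condition for two-point interpolation [12].

**Lemma 3.3** *Let $p$ be a real polynomial, let $\ell=y'-y>0$, and let $h\ge1$ be an integer. Suppose that $|p^{(i)}(y)|,|p^{(i)}(y')|\le\delta$ for at least $3h/4$ of the indices $0\le i<h$. Then there is a real polynomial $q$ such that $p^{(h)}-q$ has at least $h/2$ zeros in $(y,y')$ and*
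$$|q(w)|\le\delta\{C(1+h/\ell)\}^h\qquad(w\in\mathbb C,\ |w-y|\le8\ell).$$
*Here $C$ is an absolute constant.*

**Proof** Call those indices good. Put $\tilde p(w)=p(y+\ell w)$ and $A=\max_{i<h}\ell^i/i!$. We construct a polynomial $P$ whose derivatives of order $i<h$ at $0$ and $1$ equal those of $\tilde p$ for good $i$, and vanish for the other $i$. Take
$$P(w)=(1-w)^hP_0(w)+w^hP_1(1-w).$$
Here $P_0$ is the Taylor polynomial of degree $h-1$ of $(1-w)^{-h}\sum_{i\text{ good}}\tilde p^{(i)}(0)w^i/i!$, and $P_1$ is defined in the same way from $\tilde p(1-w)$.

The coefficients of $P_0$ and $P_1$ are at most $4^h\delta A$ in modulus. Hence $|P|\le C^h\delta A$ on $|w|\le9$, and $|P^{(h)}|\le C^h\delta A\,h!$ on $|w|\le8$. Put $q(w)=\ell^{-h}P^{(h)}((w-y)/\ell)$. Its bound follows from $Ah!\ell^{-h}\le(1+h/\ell)^h$.

Let $n_i$ be the number, possibly infinite, of distinct zeros of $(\tilde p-P)^{(i)}$ in $(0,1)$. Rolle's theorem gives $n_{i+1}\ge n_i+1$ for good $i$, and $n_{i+1}\ge n_i-1$ otherwise. Thus $n_h\ge h/2$. ∎

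A zero of $L_t$ limits how many such zeros there can be. This gives the main estimate.

**Lemma 3.4** *There is $\gamma\in(0,1)$ such that $S(3t)\ge\lfloor\gamma t/\log(e+\rho)\rfloor$ for all large $t$.*

**Proof** Fix an integer $1\le k\le\gamma t/\log(e+\rho)$, and points $y\in A_-$ and $y'\in A_+$. Put $\ell=y'-y$ and $N=\rho\ell$. Then $\ell\ge\max(T,|y|,|y'|)$ and $N\ge\log2$.

Call $j$ *active* if $\max(|\phi_j(y)|,|\phi_j(y')|)>e^{-t}$. We first show that at least $k/8$ of the indices $1,\dots,k$ are active.

*Case 1: $N\ge k/33^2$.* Suppose that at most $k/4$ are active. Apply Lemma 3.3 with $p=\phi_k$ and $h=k$. Then $1-q$ has a zero in $(y,y')$. But $k/\ell\le33^2\rho$, so on this interval $|q|\le e^{-t}(e+\rho)^{Ck}<1$ when $\gamma$ is small. This is a contradiction.

*Case 2: $N<k/33^2$.* Put $\theta=\sqrt{N/k}$, $V=\sqrt{Nk}$ and $h=\lceil32V\rceil$. Then $V\ge\max(1,N)$ and $h\le33V\le k$. Define polynomials $\psi_j$ by $e^{zw}/L_t(z)=\sum_j\psi_j(w)z^j$. They satisfy $\psi_0=1$, $\psi_j'=\psi_{j-1}$, and $E\psi_j(Y_t)=0$ for $j\ge1$.

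Let $z_0$ be a zero of $L_t$ of modulus $\rho$, and put $G=\sum_{i=0}^jz_0^i\psi_i$. Then $G'=z_0G-z_0^{j+1}\psi_j$, so
$$G(w)=G(0)e^{z_0w}-z_0^{j+1}\int_0^we^{z_0(w-v)}\psi_j(v)\,dv.$$
Set $w=Y_t$ and take expectations. The left side has mean one, and the first term on the right has mean zero. Therefore, for every $j$,
$$\rho^j\max_{[-T,T]}|\psi_j|\ge e^{-T\rho}\ge e^{-N}.\tag{8}$$
In the other direction, Cauchy's estimate on $|z|=\rho/(1+\theta)$ and (7) give
$$\rho^j|\psi_j(w)|\le\exp(\theta k+7N+2N/\theta)\le e^{10V}\qquad(j\le k,\ |w|\le7\ell).\tag{9}$$

Suppose that a block $\{j+1,\dots,j+h\}\subset\{1,\dots,k\}$ contains at most $h/4$ active indices. Lemma 3.3 with $p=\phi_{j+h}$ gives $q$ such that $g=\rho^j(\phi_j-q)$ has at least $16V$ zeros in $(y,y')$.

Let $w_0$ attain the maximum in (8), and let $\mathcal D$ be the disc $|w-w_0|\le6\ell$. On $\mathcal D$ we have $|w|\le7\ell$ and $|w-y|\le8\ell$. We compare $g$ with $\rho^j\psi_j$ there, using two bounds.

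- Since $h/\ell\le33\rho/\theta$ and $\theta^{-h}\le e^{33k}$, we have $|q|\le e^{-t}(e+\rho)^{Ck}$.
- By (5), there is a fixed $\sigma\le\min(a,1)$ such that $|L|,|L_t|\ge1/2$ on $|z|\le\sigma$. In particular $\sigma\le\rho$. Cauchy's estimate on $|z|=\sigma$ gives $|\phi_j-\psi_j|\le8\sigma^{-k}e^{7N-\kappa t}$.

For small $\gamma$, these imply
$$|g-\rho^j\psi_j|\le(e+\rho)^{Ck}e^{-\kappa t}\le\tfrac12e^{-k}\le\tfrac12e^{-N}\qquad\text{on }\mathcal D.$$
By (8) and (9), $|g(w_0)|\ge e^{-N}/2$, and $|g|\le2e^{10V}$ on $\mathcal D$. Jensen's formula now bounds the number of zeros of $g$ in $|w-w_0|\le2\ell$ by
$$\frac{11V+\log4}{\log3}<16V.$$
This disc contains $(y,y')$, which is a contradiction. So every block contains more than $h/4$ active indices. Disjoint blocks cover at least half of $\{1,\dots,k\}$, which proves the claim in Case 2.

Finally, draw $y$ and $y'$ from $\nu$ conditioned on $A_-$ and on $A_+$. The expected number of active indices is at least $k/8$. Hence at least $k/16$ indices are each active with probability at least $1/16$. For such an index, (6) gives $\nu(|\phi_j|>e^{-t})\ge e^{-t}/64$, and so $\|\phi_j\|_1\ge e^{-3t}$. ∎

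**Proof of Theorem 3.1** Lemma 3.1 gives $\rho(t)\le Ct$, so $ct/\log t\le m(t)\le t$. Lemmas 3.2 and 3.4 and the monotonicity of $S$ give $M(t)\le Cm(Ct)$ and $S(t)\ge c\,m(t/3)$ for large $t$. Insert these bounds in Theorem 2.1. The term $\log\log n$ is negligible, and the posterior mean inherits the Hellinger risk bound by convexity.

For one-sided $\mathcal B$, parts (a) and (c) give almost sure Wasserstein contraction. With Markov's inequality they also give
$$E_0\int W_1(F,F_0)\,d\Pi(F\mid Z^n)\le C/S(c\log n)+Cn^{1/2}\varepsilon_n^2.$$
The last term is negligible, and convexity again covers the posterior mean.

Under the monotonicity condition, $s/\log(e+\rho(s))\le CA\,m(t)$ for $t\le s\le At$. Hence $m(At)\asymp m(t)$ for each fixed $A$, and the bounds match. ∎

Assumption (i) remains in force below. Every statement about $\mathcal W_n$ assumes in addition that $\mathcal B$ is one-sided.

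### 3.2 Mixture of logistic regressions

Here $\nu$ is Bernoulli$(1/2)$ and $L(z)=(1+e^z)/2$, so $\rho(t)=\pi$ for large $t$. This model has the slowest possible Hellinger rate.

**Corollary 3.1** *Every model (4) has $\mathcal R_n\le C(\log n)^d/n$ and $\mathcal W_n\ge c/\log n$. Both orders are exact if $L$ has a zero inside its strip of convergence, and in particular for logistic regressions. Moreover, $\mathcal R_n=o((\log n)^d/n)$ if and only if $L$ is entire and has no zeros.*

**Proof** The first statement follows from $m(t)\le t$. By dominated convergence, $L_t\to L$ locally uniformly in the open strip. If $L$ has a zero there, Hurwitz's theorem shows that $\rho(t)$ is bounded for large $t$. If $L$ is entire and zero-free, then $\rho(t)\to\infty$ and $m(t)=o(t)$.

Conversely, $\mathcal R_n=o((\log n)^d/n)$ forces $m(t)=o(t)$, and hence $\rho(t)\to\infty$. Lemma 3.1 then gives $T(t)=o(t)$, so $L$ is entire. It has no zeros by Hurwitz's theorem. ∎

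### 3.3 Mixture of Poisson regressions

For the log link, $\nu$ is Poisson$(1)$ and $\log L(z)=e^z-1$. This transform has no zeros, so the rate is set by the zeros that clipping creates.

**Lemma 3.5** *Suppose that $L=e^b$ with $b$ entire. If $t$ is large and $|b|\le t/4$ on $|z|\le2r$, then $\rho(t)\ge r$.*

**Proof** For $|z|\le r$, the Cauchy–Schwarz inequality gives
$$|L(z)-L_t(z)|\le2e^{-t/2}\{L(2r)+L(-2r)\}^{1/2}\le3e^{-3t/8}<e^{-t/4}\le|L(z)|.\qquad∎$$

We treat the Poisson together with its iterated compounds. Put $b_1(z)=e^z-1$ and $b_{k+1}=e^{b_k}-1$. Each $b_k$ is a cumulant generating function. The case $k=1$ is the Poisson, and $k=2$ is the Neyman type A distribution.

**Corollary 3.2** *If $\log L=b_k$, then*
$$\mathcal R_n\asymp\frac1n\Big(\frac{\log n}{\log_{k+2}n}\Big)^d,\qquad\mathcal W_n\asymp\frac{\log_{k+2}n}{\log n}.$$

**Proof** The function $b=b_k$ has nonnegative Taylor coefficients, so Lemma 3.5 gives $\rho(t)\ge c\log_kt$.

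For the reverse bound, choose $r>0$ with $2rb'(r)=t$. Since $b(r)\le t$, we have $r\le C\log_kt$. Induction on $k$ shows that $b''(r)/b'(r)^2\to0$. By Chebyshev's inequality, the tilted law $e^{ry-b(r)}d\nu(y)$ gives mass at least $1/2$ to $[b'(r)/2,3b'(r)/2]$. This interval therefore has $\nu$-mass at least $e^{-3t/4}/2>e^{-t}$. Hence $T(t)\ge t/(4r)$, and Lemma 3.1 gives $\rho(t)\le Cr$. Thus $\rho(t)\asymp\log_kt$, and Theorem 3.1 applies. ∎

### 3.4 Mixture of normal regressions

The model $Y\sim N(x^\top\beta,\sigma^2)$ with known $\sigma$ has the form (4) for the response $Y/\sigma^2$, with $\nu=N(0,\sigma^{-2})$. We show that its rate is isolated.

We use the quantitative Marcinkiewicz theorem of Dinh, Ghosh, Tran and Tran [4, Theorem 1.1], which is related to results of Michelen–Sahasrabudhe and Eremenko–Fryntov. It states the following. Let $X$ have variance one and $Ee^{r|X|}<\infty$, and suppose that $Ee^{zX}\ne0$ for $|z|\le r$. Then the Kolmogorov distance between the law of $X-EX$ and $N(0,1)$ is at most
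$$\frac Ar\Big(1+\log^+\log\max_{|z|=r}|Ee^{zX}|\Big),\tag{10}$$
where $A$ is universal.

**Theorem 3.2** *Consider model (4) under Assumption (i), with $\mathcal B$ one-sided in the statements about $\mathcal W_n$.*

*(a) If $\nu$ is normal, then $\mathcal R_n\asymp(\log n/\log_2n)^d/n$ and $\mathcal W_n\asymp\log_2n/\log n$.*

*(b) If $\nu$ is not normal, then for all large $n$,*
$$\frac cn\Big(\frac{\log n}{\log_3n}\Big)^d\le\mathcal R_n\le\frac{C(\log n)^d}{n},\qquad\frac c{\log n}\le\mathcal W_n\le\frac{C\log_3n}{\log n}.$$
*The Poisson and logistic regressions attain the two ends of each range.*

**Proof** (a) Since $\log L$ is quadratic, Lemmas 3.5 and 3.1 give $c\sqrt t\le\rho(t)\le Ct$. Hence $m(t)\asymp t/\log t$.

(b) Let $\sigma_t^2=\operatorname{Var}Y_t$, which tends to $\operatorname{Var}Y>0$. Apply (10) with $X=Y_t/\sigma_t$ and $r=\sigma_t\rho/2$. The maximum in (10) is at most $e^{T\rho/2}\le e^{Ct}$, so the Kolmogorov distance is at most $C(\log t)/\rho$.

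The standardized $Y_t$ converges in law to the standardized $Y$, which is not normal. The distance therefore stays bounded away from zero. Hence $\rho(t)\le C\log t$, and $m(t)\ge ct/\log\log t$. Theorem 3.1 and Corollaries 3.1 and 3.2 complete the proof. ∎

Part (b) does not require the monotonicity condition of Theorem 3.1.

### 3.5 Mixture of gamma regressions

Theorem 2.1 also applies to the exponential and gamma regressions proposed in [2], with the log link. For known shape $\varkappa$, the kernel with respect to Lebesgue measure on $(0,\infty)$ is
$$H(y\mid u)=y^{\varkappa-1}\exp(-\varkappa u-ye^{-u})/\Gamma(\varkappa).$$
Assumption (ii) holds on $|\operatorname{Im}u|<\pi/2$, and (iii) holds for small $\lambda$.

We have $\int y^{is}H(y\mid u)\,dy=e^{isu}\Gamma(\varkappa+is)/\Gamma(\varkappa)$. Compare coefficients of $u^j$ at $s=j$ and use Stirling's formula to get
$$\|\phi_j\|_1\ge\frac{j^j}{j!}\,\frac{|\Gamma(\varkappa+ij)|}{\Gamma(\varkappa)}\ge e^{-Cj}.$$
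Thus $S(t)\ge ct$ for large $t$, while $M(t)\le Ct$. It follows that $\mathcal R_n\asymp(\log n)^d/n$ and $\mathcal W_n\asymp1/\log n$, and the posterior attains both rates.

## 4 Concluding Remarks

For mixtures of canonical regressions under Assumption (i), the zeros of the clipped Laplace transform govern the optimal rate. Roughly, the data reveal a positive fraction of the moments of the mixing distribution up to degree $m(\log n)$. More visible moments make the conditional density harder to estimate and the mixing distribution easier. The normal reveals the fewest, the Poisson the fewest among all other families, and the logistic the most.

Several questions remain. For families whose zero radius $\rho(t)$ varies very irregularly, Theorem 3.1 determines the rate only up to a constant factor in the argument of $m$. The prior is a theoretical construction that depends on $H$, $Q$ and $\mathcal B$, and we have not shown that the usual priors with Dirichlet weights attain the same rates. Finally, the Hellinger upper bound holds for any covariate distribution on the cube, but the matching lower bound uses Assumption (i). Models with a random intercept, unknown dispersion or unbounded coefficients need a separate analysis.
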